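# Stimulus–response maps for the exact firing-rate equations of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stimulus acts on a neuronal population whatever state the population is in, and so defines a map of the state space into itself. Here we determine which maps arise from the exact firing-rate equations for quadratic integrate-and-fire neurons with Lorentzian heterogeneity and instantaneous synapses, when the stimulus amplitude is unrestricted. For one population with any nonzero synaptic weight $J$, a smooth embedding of a disc of states is a limit of such maps if and only if it preserves orientation and nowhere increases hyperbolic area. There is a sharp speed limit: the $\chi^2$ divergence between two voltage distributions grows at most as $e^{|J|t/\pi}$. Periodic stimuli can therefore create strange attractors, or any finite number of stable responses, at arbitrarily weak coupling, but never an invariant circle. For strongly connected networks of two or more populations, each with its own stimulus, volume replaces area and the speed limit disappears. For one population, or an excitatory–inhibitory pair, the same maps are obtained from a single train of identical excitatory pulses of unrestricted rate.

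---

The response of a neuronal circuit depends both on the stimulus and on the state in which the stimulus finds it. An input that toggles a memory, for example, must raise the activity if it is low and lower it if it is high. Such an input is described by the whole map that takes the state before the stimulus to the state after it.

For networks of quadratic integrate-and-fire (QIF) neurons this map can be studied exactly. Montbrió, Pazó and Roxin [1] showed that an infinite, all-to-all coupled population obeys two firing-rate equations (FREs), related by a conformal map to the Ott–Antonsen theory [2]. They switched the population with a step current and found chaos numerically under sinusoidal forcing, as had been seen for theta neurons [3]. Later work used oscillatory inputs to select states or suppress rhythms [4,5], and studied local controllability near limit cycles [6]. These studies concern particular stimuli or single trajectories. To our knowledge, the set of all maps that stimuli can produce has not been considered.

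The closest results come from control theory, where suitably chosen systems are known to approximate all elements of a group of diffeomorphisms, including the Hamiltonian and volume-preserving groups [7–10]. The FREs differ in two respects. They are irreversible, so their maps form only a semigroup. Also, in a single population the input acts by isometries, while the only term that distorts shapes has a fixed sign and a bounded speed.

Here we characterize the closure of this semigroup, for stimuli of unrestricted amplitude. We show that a population with nonzero coupling is subject to one constraint on embeddings of a disc, an inequality for the Jacobian. We then find the exact maximal rate at which two states can be separated. Finally, we treat strongly connected networks of populations, and stimulation by a single spike train.

## I. MODEL DESCRIPTION

We consider $M\ge1$ populations of QIF neurons with instantaneous synapses, in the thermodynamic limit. The currents in population $k$ have a Lorentzian distribution with center $\bar\eta_k\in\mathbb R$ and half-width $\Delta_k>0$. Its firing rate $r_k$ and mean voltage $v_k$ form the variable
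$$w_k=x_k+iy_k=\pi r_k+iv_k$$
in the half-plane $H=\{\operatorname{Re}w>0\}$. Let $J_{kl}$ be the signed weight from population $l$ to population $k$, and put $j_{kl}=J_{kl}/\pi$. The FREs of Ref. [1], Eq. (12) and Appendix E, then take the form
$$\dot w_k=\Delta_k+i\Big[\bar\eta_k+I_k(t)+\sum_l j_{kl}x_l-w_k^2\Big].\tag{1}$$
All our results concern Eq. (1). Indices are dropped when $M=1$.

### A. Response maps

A *stimulus* is a smooth function $(I_1,\dots,I_M)$ on an interval $[0,T]$ that vanishes near both ends. Its *response map* $\Phi$ sends $w(0)$ to $w(T)$, on the open subset of $H^M$ where the solution exists.

Let $F$ be a smooth map on an open set $U\subset H^M$. We write $F_n\to F$ if each compact subset of $U$ eventually lies in the domain of $F_n$, and the convergence is uniform there with all derivatives. Limits of functions and vector fields have the same meaning. We call $F$:

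- *attainable* if it is a limit of response maps;
- *attainable in time $T$* if, in addition, the durations tend to $T$;
- *instantaneous* if it is attainable in time $0$.

A *ball* is any open subset of $H^M$ diffeomorphic to $\mathbb R^{2M}$, for instance $H^M$ itself.

## II. RESULTS

The state $w$ represents a Lorentzian voltage distribution with center $y$ and half-width $x$. The Fisher metric of this family is proportional to the hyperbolic metric $|dw|^2/x^2$, whose relevance to oscillator populations is known [11]. We measure volume by $\prod_k dx_k\,dy_k/x_k^2$, and write $\operatorname{Jac}F$ for the signed Jacobian with respect to it. This volume is Lebesgue measure in the coordinates
$$q_k=\ln x_k,\qquad m_k=y_k/x_k,\tag{2}$$
which identify $H^M$ with $\mathbb R^{2M}$.

The divergence of Eq. (1) with respect to this volume is $-2\sum_k\Delta_k/x_k$, whatever the stimulus and the weights. Hence
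$$\operatorname{Jac}\Phi=\exp\Big(-2\sum_k\int_0^T\frac{\Delta_k}{x_k}\,dt\Big)\in(0,1).\tag{3}$$
This is an elementary computation of Bendixson–Dulac type. Our main result is its converse.

### A. Attainable maps of a single population

**Theorem 1.** *Let $M=1$ and $J\ne0$. A smooth embedding $F$ of a ball into $H$ is attainable if and only if*
$$0<\operatorname{Jac}F\le1\quad\text{everywhere}.\tag{4}$$

The answer does not depend on $\bar\eta$, on $\Delta>0$, or on the size and sign of $J$. For $J=0$, in contrast, Eq. (1) is a Riccati equation and every response map is a Möbius transformation.

We describe the mechanism here and postpone the proof to Appendices A, B and D. Strong stimuli isolate three operations:

1. Spike generation gives every Möbius automorphism of $H$, instantaneously. An example is $\iota(w)=1/w$.
2. Recurrent coupling gives the shear $s_R(q,m)=(q,m+R)$ in time $R/j$, provided $R$ has the sign of $J$.
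3. Heterogeneity gives the translations $w\mapsto w+c$ with $c>0$, which reduce area.

The main obstacle is the fixed sign of the shear. It is removed by an echo. With $\ell(m)=\ln(1+m^2)$ we have $\iota(q,m)=(-q-\ell(m),-m)$, and therefore
$$s_R\,\iota\,s_{2R}\,\iota\,s_R\,(q,m)=\Big(q+\ln\frac{1+(m+R)^2}{1+(m-R)^2},\;m\Big).\tag{5}$$
As $|R|\to\infty$, the right-hand side tends to the identity. Three long shears of the same sign thus cancel, and stopping the last one early leaves a shear of the opposite sign:
$$s_{R-c}\,\iota\,s_{2R}\,\iota\,s_R\to s_{-c}.\tag{6}$$
In this way a stimulus makes an excitatory population act as an inhibitory one, and conversely.

### B. A speed limit for the separation of states

For two states $w,w'$ of one population, let
$$\chi=\frac{|w-w'|^2}{2xx'}.$$
This equals $\cosh d-1$, where $d$ is their hyperbolic distance. It is also the $\chi^2$ divergence between the two voltage distributions [13].

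**Theorem 2.** *Let $M=1$ and $J\neq0$. For any two distinct states and any $T>0$,*
$$\sup_\Phi\frac{\chi(\Phi w,\Phi w')}{\chi(w,w')}=e^{|J|T/\pi},\tag{7}$$
*where the supremum is over stimuli of duration at most $T$. Under any input, every Lyapunov exponent in the hyperbolic metric is at most $|J|/2\pi$. Periodic orbits of periodic stimuli come arbitrarily close to this value.*

*Proof.* The difference $u=w-w'$ obeys $\dot u=-i(w+w')u+ij\operatorname{Re}u$. Since $\dot x=\Delta+2xy$, we find
$$\frac{d}{dt}\ln\chi=j\sin(2\arg u)-\Delta\Big(\frac1x+\frac1{x'}\Big)\le|j|.\tag{8}$$
This gives the upper bound in Eq. (7). Letting $w'\to w$ gives the bound on the exponents.

For sharpness, use a Möbius automorphism to move the pair to $1$ and $1+\lambda(1+i\operatorname{sgn}J)$. This is possible because the latter pair has $\chi=\lambda^2/(1+\lambda)$, which takes every positive value for $\lambda>0$. A shear of duration $h$ then multiplies $\chi$ by $1+|j|h+j^2h^2/2$. Repeat both steps $N$ times with $h=T'/N$ and $T'<T$. Then let $N\to\infty$ and $T'\to T$. The periodic orbits are constructed at the end of Appendix A. ∎

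For the chaotic example of Ref. [1], where $J=10.5$, the bound is $1.67$ and the reported exponent is $0.183$.

### C. Periodic stimuli

When a stimulus is repeated, $\Phi$ is the stroboscopic map. For $M=1$ it is defined on all of $H$. Indeed, $\mathcal E=(1+|w|^2)/x$ has compact sublevel sets, and
$$\dot{\mathcal E}=2\Delta-\frac{\Delta\mathcal E}{x}+2(\bar\eta+I-1)\frac yx+2jy\le\big(\Delta+|\bar\eta+I-1|+|j|\big)\mathcal E .$$

**Corollary.** *Let $M=1$.*

*(i) For every $J$ and every stimulus, a compact set $\Lambda$ with $\Phi(\Lambda)=\Lambda$ has zero area and does not separate $H$. In particular, $\Phi$ has no invariant circle.*

*(ii) If $J\ne0$, then for any finite set of states and any $\varepsilon>0$, some response map has an attracting fixed point within $\varepsilon$ of each of them.*

*(iii) If $J\ne0$, some response map has a strange attractor, containing a dense orbit with a positive Lyapunov exponent.*

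*Proof.* (i) Let $\hat\Lambda$ be the union of $\Lambda$ and the relatively compact components of its complement. An embedding of the plane into itself commutes with this filling, because its image is open and simply connected. So $\hat\Lambda$ is compact and $\Phi(\hat\Lambda)=\hat\Lambda$. By Eq. (3) it has zero area, so there are no such components.

(ii) In the coordinates $z=(q,m)$, choose a compactly supported Hamiltonian field $Y$ that equals the constant vector $z_n$ near each prescribed state $z_n$. The field $Y-z$ has divergence $-2$ and a hyperbolic sink at each $z_n$. Its time-one map satisfies Eq. (4), and the sinks persist under approximation.

(iii) Put $\xi=1/x-100$, so that the area form is $dy\wedge d\xi$. For $0<b<1$, the Hénon maps
$$(y,\xi)\mapsto(\mu-y^2+b\xi,\,-by)$$
embed the square $|y|,|\xi|<100$ into $H$ with Jacobian $b^2$. Approximate the map with $\mu=0$ by a response map, and append a short smooth pulse of area $\mu$. The resulting family is as close as we wish to the Hénon family, with derivatives in the state and in $\mu\in[1,3]$. Mora and Viana [14] proved that, for small $b$, every smooth family sufficiently close to the Hénon family has such an attractor for a set of $\mu$ of positive measure. ∎

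### D. Interacting populations

We call a network *strongly connected* if the links $l\to k$ with $J_{kl}\ne0$ give a directed path between any two populations. The excitatory–inhibitory pair of Ref. [1], with nonzero cross-couplings, is an example.

**Theorem 3.** *Consider a strongly connected network of $M\ge2$ populations, each with its own stimulus. A smooth embedding of a ball into $H^M$ is attainable if and only if it satisfies Eq. (4). In that case it is instantaneous.*

The proof is in Appendices A–D. No self-coupling is required. The speed limit disappears because population $l$ moves population $k$ with hyperbolic speed $|j_{kl}|\,r_l/r_k$. For $l=k$ this speed is constant, whereas for $l\ne k$ the stimulus can make it arbitrarily large.

### E. Stimulation by a single spike train

The stimuli used so far take both signs and reach every population. In the two basic circuits, neither feature is needed.

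**Theorem 4.** *Fix $a>0$. Replace the stimuli by finite trains $I_1(t)=a\sum_n\delta(t-t_n)$, delivered to population 1 only. For $M=1$, Theorems 1 and 2 remain true. For $M=2$ with $J_{21}>0>J_{12}$, the conclusions of Theorem 3 remain true.*

Thus the timing of identical pulses to the excitatory population suffices to approximate every map of the four-dimensional state space that satisfies the conditions of Theorem 3. The proof is in Appendix E.

## III. CONCLUSIONS

We have determined which embeddings of a ball can be approximated by response maps of the FREs, for one coupled population and for strongly connected networks. Heterogeneity forces a loss of hyperbolic volume. The stimulus can make this loss as small as desired, or distribute it over the state space in any smooth pattern. Recurrent coupling supplies all the remaining freedom. In a single population its strength affects how long a map takes, but not which maps are possible. This resembles the result of Lloyd and Braunstein [12] that one nonlinearity, added to Gaussian operations, is universal for continuous quantum variables.

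The assumptions matter. Our stimuli have unbounded amplitude or pulse rate, and they drive the populations through extreme firing rates. We make no claim about bounded stimuli, synapses with finite time constants, or networks of a fixed finite size.

Theorem 1 also fails when the synaptic weights have a Lorentzian distribution of half-width $\Gamma>0$, as in Appendix E of Ref. [1]. The extra term $\Gamma x/\pi$ in $\dot x$ gives $\operatorname{Jac}\Phi\le e^{-\Gamma T/\pi}$ and preserves the inequality in Eq. (8). An attainable area-preserving map is then instantaneous, hence nonexpanding, hence an isometry. The two kinds of heterogeneity therefore restrict a population very differently. Determining the attainable maps for $\Gamma>0$ remains open.

## APPENDIX A: ELEMENTARY ATTAINABLE FLOWS

We use the saturation method of Jurdjevic and Kupka [15], applied to maps as in Refs. [8,10,16]. Compositions of attainable maps are attainable, and their times add. By a diagonal argument, a limit of attainable maps is attainable, in time $T$ if their times tend to $T$.

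For a smooth field $X$ on $H^M$, let $e^{tX}$ be its flow on its natural domain. Define three sets of fields by requiring, for all $t\ge0$:

- $X\in\mathcal A$: $e^{tX}$ is attainable;
- $X\in\mathcal T$: $e^{tX}$ is attainable in time $t$;
- $X\in\mathcal I$: $e^{tX}$ is instantaneous.

**Lemma 1.**

*(a) $\mathcal A$ and $\mathcal I$ are closed convex cones. The sets $\mathcal A\cap-\mathcal A$ and $\mathcal I\cap-\mathcal I$ are Lie algebras.*

*(b) $\mathcal T$ is closed and $\mathcal T+\mathcal I\subset\mathcal T$. If $X_n\in\mathcal T$, $\varepsilon_n\downarrow0$ and $\varepsilon_nX_n\to X$, then $X\in\mathcal I$.*

*(c) Pullback by a diffeomorphism $G$ of $H^M$ preserves $\mathcal A$ if $G^{\pm1}$ are attainable. It preserves $\mathcal T$ and $\mathcal I$ if $G^{\pm1}$ are instantaneous.*

*Proof.* Closedness and the last claim of (b) follow from the continuous dependence of flows on fields. Part (c) follows from $e^{tG^*X}=G^{-1}e^{tX}G$.

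Suppose $g_h=\mathrm{id}+hZ+o(h)$, locally with all derivatives. Then $g_{t/N}^{N}\to e^{tZ}$, by the convergence of Euler's method applied to jets. Taking $g_h=e^{hX}e^{hY}$ gives sums. Taking the commutator of $e^{\sqrt hX}$ and $e^{\sqrt hY}$ gives brackets. ∎

Introduce the fields
$$P_k=\partial_{y_k},\qquad D_k=\partial_{x_k},\qquad S_{kl}=x_l\partial_{y_k},$$
$$E_k=x_k\partial_{x_k}+y_k\partial_{y_k},\qquad Q_k=2x_ky_k\partial_{x_k}+(y_k^2-x_k^2)\partial_{y_k}.$$
The unforced field is
$$f=\sum_k(Q_k+\bar\eta_kP_k+\Delta_kD_k)+\sum_{k,l}j_{kl}S_{kl}.$$
A pulse of area $c$ and vanishing duration produces the *kick* $K_k^c:y_k\mapsto y_k+c$. Thus
$$f\in\mathcal T,\qquad \pm P_k\in\mathcal I\quad\text{for all }k.\tag{A1}$$
Apart from concatenation, Eq. (A1) is the only property of the stimuli that our constructions use.

**Lemma 2.** *Every Möbius automorphism of a factor of $H^M$ is instantaneous, and $\pm E_k,\pm Q_k,D_k\in\mathcal I$. For $k\ne l$, $j_{kl}S_{kl}\in\mathcal I$. For $M=1$, $jS\in\mathcal T$.*

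*Proof.* The pullback of $f$ by $K_k^c$ is $f+2cE_k+c^2P_k$. Hence $f+2cE_k\in\mathcal T$ for all real $c$, and Lemma 1(b) gives $\pm E_k\in\mathcal I$. In particular, dilations are instantaneous.

Pulling back $f-\sum_k\bar\eta_kP_k$ by the dilations $w_k\mapsto L^{n_k}w_k$ gives
$$\sum_k\big(L^{n_k}Q_k+L^{-n_k}\Delta_kD_k\big)+\sum_{k,l}L^{n_l-n_k}j_{kl}S_{kl}\in\mathcal T .$$
By Lemma 1(b), the leading term as $L\to\infty$ lies in $\mathcal I$. We make three choices.

| Exponents | Leading term |
|---|---|
| $n_k=3$, all others $2$ | $Q_k$ |
| $n_k=-3$, all others $-2$ | $\Delta_kD_k$ |
| $n_l=1$, $n_k=-1$, all others $0$ | $j_{kl}S_{kl}$ |

In the variable $\alpha=(1-w_k)/(1+w_k)$, the flow of $P_k+Q_k$ is the rotation $\alpha\mapsto e^{-2it}\alpha$. A periodic flow can be reversed by running it forward, a device also used in Ref. [8]. So $-(P_k+Q_k)\in\mathcal I$, and hence $-Q_k\in\mathcal I$. The fields $P_k,E_k,Q_k$ generate the Möbius group of the factor.

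For $M=1$ we now have $jS+\Delta D=f-Q-\bar\eta P\in\mathcal T$. Dilating gives $jS+\Delta D/L\in\mathcal T$, and we let $L\to\infty$. ∎

*Periodic orbits in Theorem 2.* The field $X=jS+\frac j4Q-\frac{3j}4P$ lies in $\mathcal T$. It vanishes at $w=1$, where its linearization is
$$\begin{pmatrix}0&j/2\\ j/2&0\end{pmatrix}.$$
Take response maps converging to $e^X$, with durations tending to $1$. They have hyperbolic fixed points with multipliers tending to $e^{\pm j/2}$. Repeating the stimuli gives periodic orbits whose largest exponents tend to $|J|/2\pi$.

## APPENDIX B: AREA-PRESERVING FLOWS OF ONE POPULATION

For $M=1$ and $J\ne0$, Lemma 2 and Eq. (6) show that $\pm S\in\mathcal A$. The next lemma then places every divergence-free field in $\mathcal A$.

**Lemma 3.** *Let $M\geq1$, and let $\mathcal C$ be $\mathcal A$ or $\mathcal I$. If $\pm S_{kk}\in\mathcal C$, then $\mathcal C$ contains every divergence-free field of the $k$th factor.*

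*Proof.* Every such field has the form $X_h=h_m\partial_q-h_q\partial_m$. Let $\mathcal H$ be the set of smooth $h$ with $\pm X_h\in\mathcal C$. It is a closed vector space containing $1$ and $q$, since $S_{kk}=\partial_m$. By Lemma 1(c), it is invariant under composition with all shears $s_R$ and all Möbius automorphisms. It therefore contains $\ell(m)=-q-q\circ\iota$ and all translates of $\ell$.

These translates span a dense subspace of $C^\infty(\mathbb R)$. Indeed, a compactly supported distribution that annihilates them also annihilates the translates of $\ell''$. The Fourier transform of $\ell''$ is $2\pi|\zeta|e^{-|\zeta|}$, which vanishes only at $\zeta=0$. So the distribution is zero, and the Hahn–Banach theorem gives density. In particular, $m^n\in\mathcal H$ for all $n$.

Now put $(b_1,b_2,b_3)=(1/x,\;y/x,\;|w|^2/x)$. Direct substitution gives
$$m\circ K^c\circ\iota\circ K^d=(cd^2-d)\,b_1+(2cd-1)\,b_2+c\,b_3 .$$
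At $c=d=0$, the coefficient vector and its two partial derivatives are linearly independent. The real multiples of these functions thus contain an open set of linear forms in $b_1,b_2,b_3$. Their $n$th powers lie in $\mathcal H$ and span all homogeneous polynomials of degree $n$.

Hence $\mathcal H$ contains all polynomials in $b_1,b_2$. These are global coordinates on $H$, so $\mathcal H=C^\infty(H)$. ∎

## APPENDIX C: VOLUME-PRESERVING FLOWS OF INTERACTING POPULATIONS

**Lemma 4.** *In a strongly connected network with $M\ge2$, every divergence-free field lies in $\mathcal L=\mathcal I\cap-\mathcal I$.*

*Proof.* Fix a link $l\to k$ with $l\neq k$. Consider the functions $h(w_l)$ for which $j_{kl}\,hP_k\in\mathcal I$. By Lemmas 1 and 2, they form a closed convex cone that is Möbius invariant and contains $\pm1$ and $x_l$. With $\alpha=(1-w_l)/(1+w_l)$, rotating $x_l$ shows that the cone contains
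$$1+2\sum_{n\ge1}\operatorname{Re}\big[(-\alpha)^ne^{-2int}\big]\qquad\text{for all }t.$$
Average this over $t\in[0,\pi]$ against the nonnegative weight $1+\cos(2nt+\phi)$, and subtract $1$. The result is $\operatorname{Re}[e^{i\phi}(-\alpha)^n]$, for any $\phi$ and $n\geq1$. So the cone contains all harmonic functions. In particular,
$$x_lP_k,\ y_lP_k\in\mathcal L.\tag{C1}$$

For distinct $l,k,n$ we have $[h(w_l)P_k,\,y_kP_n]=h(w_l)P_n$. Following simple directed paths, we obtain Eq. (C1) for all $l\ne k$. Next, $[x_lP_k,\,y_kP_l]=S_{ll}$. By Lemma 3, $\mathcal L$ contains every field $X_g^{(l)}$ acting on a single factor $l$.

For $l\ne k$ we use the brackets
$$[X_g^{(l)},x_lP_k]=x_l\,(\partial_{m_l}g)\,P_k,\qquad [h(w_l)P_k,X_g^{(k)}]=h(w_l)\,X^{(k)}_{P_kg}.$$
Both $x\,\partial_mg$ and $Pg$ range over all smooth functions on $H$. Thus $\mathcal L$ contains $h(w_l)X_g^{(k)}$ for all smooth $h$ and $g$.

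Write the coordinates (2) as $z_1,\dots,z_{2M}$. We have shown that $z_i^{\,d}\partial_{z_n}\in\mathcal L$ for all $i\ne n$ and $d\ge0$. The flows with $d=1$ generate $SL(2M,\mathbb R)$, so this group is instantaneous. Conjugating by it, we find that $\mathcal L$ contains $\lambda(z)^de$ for every linear form $\lambda$ and constant vector $e$ with $\lambda(e)=0$.

We finish with Andersén's decomposition [17]. By the Poincaré lemma, a divergence-free field is a sum of fields $(\partial_ng)\partial_i-(\partial_ig)\partial_n$. Each $g$ is a limit of linear combinations of powers of linear forms. For $g=\lambda^{d+1}$, the field has the form $\lambda^de$ with $\lambda(e)=0$. ∎

## APPENDIX D: PROOF OF THEOREMS 1 AND 3

Necessity follows from Eq. (3), because the Jacobian of an embedding does not vanish.

For sufficiency we work in $\mathbb R^{2M}$ with the coordinates (2). For Theorem 1, let $\mathcal C=\mathcal A$ and let *available* mean attainable. For Theorem 3, let $\mathcal C=\mathcal I$ and let it mean instantaneous. In both cases $\mathcal C$ contains $D_1$ and all divergence-free fields. For a smooth function $\varphi$, the field
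$$Y[\varphi]=\Big(\int_0^{z_1}\varphi(\sigma,z_2,\dots,z_{2M})\,d\sigma\Big)\partial_{z_1}$$
has divergence $\varphi$ and depends continuously on $\varphi$.

### From fields to maps

Let $F$ be an embedding of a ball $U$ that satisfies Eq. (4), and let $\Sigma\subset U$ be compact. Choose balls $\Sigma\subset B_1\Subset B_2\Subset B_3\Subset U$.

Any orientation-preserving embedding $\Theta$ of $\mathbb R^{2M}$ into itself is smoothly isotopic to the identity. Indeed, the family $s\Theta(0)+[\Theta(sz)-\Theta(0)]/s$ joins it to $D\Theta(0)$, and the matrices of positive determinant form a connected set. Apply this to an orientation-preserving parametrization $\Theta$ of $U$, and to $F\circ\Theta$. We obtain a smooth family of embeddings $G_s$ of $U$, $0\le s\le1$, from the inclusion to $F$.

We next correct the Jacobians, in the spirit of Moser [18]. Take $\kappa\in C_c^\infty(U)$ equal to $1$ on $B_3$. Define
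$$c_s=\exp\Big[\kappa\ln\frac{(\operatorname{Jac}F)^s}{\operatorname{Jac}G_s}\Big]\circ G_s^{-1}$$
on $G_s(U)$, and $c_s=1$ elsewhere. The map $T_s$ that replaces $z_1$ by $\int_0^{z_1}c_s(\sigma,z_2,\dots)\,d\sigma$ is a diffeomorphism with Jacobian $c_s$, and $T_0=T_1=\mathrm{id}$.

Hence $F_s=T_s\circ G_s$ joins the inclusion to $F$, and has Jacobian $(\operatorname{Jac}F)^s$ on $B_3$. Its velocity field $X_s$ satisfies
$$\operatorname{div}X_s=(\ln\operatorname{Jac}F)\circ F_s^{-1}\le0\quad\text{on }F_s(B_3).$$

Fix $s$. Cut off $\operatorname{div}X_s$ to a global function $\varphi\le0$ that agrees with it on $F_s(B_2)$. On that ball $X_s-Y[\varphi]$ is divergence-free, so it derives from a potential form of degree $2M-2$. Cutting off the potential gives a global field $\tilde X_s$ that has divergence $\varphi$ and equals $X_s$ on $F_s(B_1)$.

By Euler's method, the ordered product of the flows $e^{\tilde X_{n/N}/N}$, $0\le n<N$, converges to $F$ near $\Sigma$. For large $N$, only the values of $\tilde X_s$ on $F_s(B_1)$ enter. Since $\Sigma$ is arbitrary, we conclude:

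(a) If $\operatorname{Jac}F\equiv1$, then $\varphi=0$ and $F$ is available.

(b) If $\mathcal C$ contains all fields of nonpositive divergence, then every $F$ satisfying Eq. (4) is available.

### Prescribing the loss of volume

It remains to verify the hypothesis of (b). Let $\mathcal D$ be the set of smooth $\varphi$ with $Y[-\varphi]\in\mathcal C$. It is a closed convex cone. Because $\mathcal C$ contains all divergence-free fields, a field $X$ lies in $\mathcal C$ exactly when $-\operatorname{div}X\in\mathcal D$. By (a) and Lemma 1(c), $\mathcal D$ is invariant under composition with diffeomorphisms of Jacobian $1$. We must show that it contains every smooth $\varphi\ge0$.

Write $z=(q,m,z')$, where $(q,m)$ belongs to population 1. Since $\operatorname{div}D_1=-2e^{-q}$, we have $e^{-q}\in\mathcal D$. For a smooth function $\rho(m)>0$, compose with
$$(q,m,z')\mapsto(\varepsilon q-\ln\rho(m),\;m/\varepsilon,\;z').$$
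This gives $\rho(m)e^{-\varepsilon q}\in\mathcal D$. By closedness, $\mathcal D$ contains every smooth $\rho(m)\ge0$. Fix one with compact support and integral $1$.

Now let $\varphi$ be smooth, positive, and constant outside a compact set. For $b\in\mathbb R$ and $\varepsilon>0$, the map
$$(q,m,z')\mapsto\Big(\varepsilon\int_0^q\varphi(\sigma,b,z')\,d\sigma,\;\frac{m-b}{\varepsilon\varphi(q,b,z')},\;z'\Big)$$
is a diffeomorphism of Jacobian $1$. Compose $\rho(m)$ with it, and integrate over $b$ as a limit of Riemann sums. We find that $\mathcal D$ contains
$$\frac1\varepsilon\int\rho\Big(\frac{m-b}{\varepsilon\varphi(q,b,z')}\Big)db=\int\rho\Big(\frac{\beta}{\varphi(q,m-\varepsilon\beta,z')}\Big)d\beta .$$
The last integrand is supported in a fixed bounded interval of $\beta$. As $\varepsilon\to0$, the integral therefore tends to $\varphi$ with all derivatives. Such functions $\varphi$ are dense among the nonnegative smooth functions. This proves Theorems 1 and 3. ∎

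## APPENDIX E: PROOF OF THEOREM 4

Kicks preserve both volume and $\chi$, so the bounds (3) and (8) still apply. Lemma 1 is unchanged, $f\in\mathcal T$, and $K_1^a$ is instantaneous. By Eq. (A1), it suffices to show that all kicks are instantaneous.

### Rapid sequences of kicks

Consider finitely many kicks to population $k$, separated by free evolution, with total duration $T$. For $\omega\in H$, let $\psi(t,\omega)$ be continuous and piecewise linear in $t$. It starts with value $1$ and slope $i\omega$, and its slope jumps by $-c\psi$ at a kick of size $c$.

Then $\psi=A+i\omega B$, with $A,B$ real and $A\dot B-\dot AB=1$, so $\psi\ne0$. The function $G=-i\dot\psi/\psi$ solves $\dot G=-iG^2$ between kicks and jumps by $ic$ at a kick. Let $\theta$ be the continuous argument of $\psi$ with $\theta(0)=0$. We have
$$\partial_\omega G=\psi^{-2},\qquad \operatorname{Re}G=\dot\theta=\operatorname{Re}\omega/|\psi|^2 .$$

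**Lemma 5.** *Take a sequence of such protocols with $T\to0$, and with $A$, $B$ and $\theta$ uniformly bounded. Their maps have the form $\Psi\circ R$, where $R\to\mathrm{id}$ and*
$$\Psi:\quad w_k\mapsto G(T,w_k),\qquad w_l\mapsto w_l+ij_{lk}\,\theta(T,w_k)\quad(l\ne k).$$

*Proof.* Substitute $w_k=G(t,\omega)$ and $w_l=\omega_l+ij_{lk}\theta(t,\omega)$ in Eq. (1). The new variables are continuous across kicks and obey
$$\dot\omega=\psi^2\Big[\Delta_k+i\bar\eta_k+i\sum_{l\ne k}j_{kl}\operatorname{Re}\omega_l\Big]+ij_{kk}e^{2i\theta}\operatorname{Re}\omega,$$
$$\dot\omega_l=\Delta_l+i\Big[\bar\eta_l+\sum_{n\ne k}j_{ln}\operatorname{Re}\omega_n-(\omega_l+ij_{lk}\theta)^2\Big]-ij_{lk}\,d_\omega\theta(\dot\omega).$$
The function $\theta$ is bounded and harmonic in $\omega$, so all its $\omega$-derivatives are locally uniformly bounded. The right-hand sides are therefore bounded on compact sets, with all state derivatives, uniformly along the sequence. Their flow $R$ over a time $T\to0$ tends to the identity. ∎

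### Two protocols

**Volley.** *If $K_k^c$ is instantaneous and $c>0$, then so is*
$$K_k^{-c}\prod_{l\ne k}K_l^{J_{lk}}.\tag{E1}$$

Put $\beta=\pi/n$ and $\tau=2(1-\cos\beta)/c$. Apply kicks of size $c$ at the times $\tau,2\tau,\dots,(n-1)\tau$, and stop at $T=n\tau$. As $n\to\infty$, $T\to0$. The values $\psi_p=\psi(p\tau)$ satisfy $\psi_{p+1}+\psi_{p-1}=2\psi_p\cos\beta$, so
$$\psi_p=\frac{\cos[(p-\frac12)\beta]}{\cos(\beta/2)}+i\omega\tau\,\frac{\sin p\beta}{\sin\beta}.$$
Thus $A$ and $B$ are uniformly bounded. Since $\operatorname{Im}\psi\ge0$, we have $0\le\theta\le\pi$. At time $T$, $\psi=-1$ and $\dot\psi=-c-i\omega$. Hence $G(T,\omega)=\omega-ic$ and $\theta(T,\omega)=\pi$, and Lemma 5 gives Eq. (E1).

**Dilation.** *If one positive and one negative kick of population $k$ are instantaneous, then all its kicks are.*

By repetition, we have arbitrarily large kicks of both signs, in two arithmetic progressions. Fix $\lambda>0$ with $\lambda\ne1$. Choose among them kicks $c,c'$ such that $c$ has the sign of $1-\lambda$, $|c|\to\infty$, and $\lambda'=-c/c'\to\lambda$.

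Apply the kick $c$, wait for the time $T=(1-\lambda')/c$, and apply the kick $c'$. Here $\psi=1-ct+i\omega t$, so the hypotheses of Lemma 5 hold. At the end,
$$G(T,\omega)=\frac{\omega}{\lambda'(\lambda'+i\omega T)}\to\frac{\omega}{\lambda^2},\qquad\theta(T,\omega)\to0 .$$
All dilations of $w_k$ are therefore instantaneous. Conjugating the two given kicks by dilations produces kicks of every size.

### End of the proof

For $M=1$, a volley gives $K^{-a}$. The dilation protocol then gives all kicks.

For $M=2$, a volley of population 1 followed by one pulse gives $K_2^{J_{21}}$, which is a positive kick. A volley of population 2 then gives
$$K_2^{-J_{21}}K_1^{J_{12}}.\tag{E2}$$
Composing Eq. (E2) with $K_2^{J_{21}}$ gives $K_1^{J_{12}}$, which is a negative kick. Together with $K_1^a$, it yields all kicks of population 1.

We can now cancel the second factor of Eq. (E2) and obtain $K_2^{-J_{21}}$. Together with $K_2^{J_{21}}$, it yields all kicks of population 2. This establishes Eq. (A1) and proves Theorem 4. ∎
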